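# Gradient Tracking over Fixed Balanced Digraphs: A Nearly Sharp Pseudospectral Step-Size and the Failure of the Eigenvalue Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time gradient tracking with a constant step-size over a fixed weight-balanced digraph on $n$ nodes. One primitive doubly stochastic matrix $P$ is used in both updates. Let $\sigma(z)$ be the least singular value of $zI-P$ on the disagreement subspace, and let $\Gamma=\max_{|z|=1}|z-1|/\sigma(z)^2$. For every such $P$, and for $\gamma$-smooth local costs with a strongly convex sum, we prove that the largest safe step-size lies between $1/(24\gamma\Gamma)$ and $O(\log^4(4n\Gamma))/(\gamma\Gamma)$. For condition numbers $\kappa\ge C\log^2(4n\Gamma)$, the optimally tuned method asymptotically needs $\kappa\Gamma$ iterations per digit in the worst case, up to the same factor. For strongly convex local costs, the threshold is determined up to a squared logarithm in the range below $\sigma(1)/\gamma$. Eigenvalues cannot replace $\Gamma$. On an explicit family of digraphs, all frozen system matrices are stable for step-sizes up to order $1/(\gamma n)$, yet smooth strongly convex costs cause exponential divergence at order $n^{-3/2}\log^2 n/\gamma$.

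**Note to Practitioners.** On a directed network, a step-size can work for every quadratic cost and still fail on costs that are almost quadratic. The number $\Gamma$ gives a valid certificate, and it is computed by sweeping one angle and evaluating a least singular value. Our divergent examples are purpose-built, and the constants are not optimized.

## I. Introduction

Gradient tracking [2]–[5] is a standard method for exact distributed optimization. Doostmohammadian et al. [1] obtain it by discretizing a flow over weight-balanced digraphs. They freeze the Hessians, locate the eigenvalues of the resulting system matrix, and propose a step-size range proportional to the eigenvalue gap of the network. They leave the convergence rate open.

This raises two questions even when the digraph does not change. Does stability of all frozen matrices imply convergence? If not, which property of the digraph determines the step-size and the rate?

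We answer both questions in discrete time, with one fixed mixing matrix. For smooth local costs with a strongly convex sum, Theorems 1 and 3 show that $\Gamma$ determines the step-size on *each individual network*, up to logarithms. It also determines the rate once the condition number exceeds a squared logarithm. Theorem 2 treats strongly convex local costs. Theorem 4 shows that the eigenvalue test can overestimate the safe step-size by a factor of order $\sqrt n/\log^2 n$, even if it is checked for all Hessians in all dimensions. In particular, the discrete-time range proposed in [1] does not guarantee convergence.

The standard sufficient conditions for nonsymmetric weights are quadratic in the singular-value gap [4], [5]. Multi-step analyses for digraphs are given in [17]. Sharper results are known for symmetric weights [6], [7], and exact worst-case rates are obtained by eigen-decomposition in [8]. Robust-control certificates over classes of networks appear in [9]. To our knowledge, no earlier bound has a nearly matching converse for every doubly stochastic matrix.

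Several of our ideas have precedents. The first question is a version of the Kalman conjecture, which fails for general feedback systems [10] and for the heavy-ball method [11], [12]. As in [12], we fit a cost to a prescribed trajectory. Divergence arises because a weak nonlinearity recycles a large linear transient, a mechanism known from hydrodynamic stability [13], [14]. Lemma 4 adapts the maximum-principle argument of [15], and Theorem 1 is a small-gain argument in the tradition of [4].

**General Notations:** $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $s_{\min}$ is the least singular value. We write $J=\mathbf 1\mathbf 1^\top/n$ and $\Pi=I-J$. For a stacked vector $x=(x_1;\dots;x_n)$ with blocks in $\mathbb R^m$, $\bar x$ is the average block and $\|x\|^2=\frac1n\sum_i|x_i|^2$. An $n\times n$ matrix acts on stacked vectors through its Kronecker product with $I_m$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

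## II. Problem Statement

### A. Preliminaries

Take a strongly connected digraph with weights $w_{ij}\ge0$ such that $\sum_jw_{ij}=\sum_jw_{ji}<1$. Let $\overline W$ have off-diagonal entries $w_{ij}$ and zero row sums. For a sampling step $0<\eta\le1$, the matrix $P=I+\eta\overline W$ satisfies the following assumption, which is all that we use.

**Assumption 1.** The $n\times n$ matrix $P$ is doubly stochastic and primitive, and $n\ge2$.

Thus $\|P\|=1$, $P$ commutes with $J$, and its eigenvalues on $\mathbf 1^\perp$ lie in the open unit disk. Define

$$
\sigma(z)=\min_{\substack{v\in\mathbb C^n,\ |v|=1\\ v\perp\mathbf 1}}|(zI-P)v|,\qquad
\Gamma=\max_{|z|=1}\frac{|z-1|}{\sigma(z)^2}. \tag{1}
$$

The sublevel sets of $\sigma$ are the pseudospectra of $P$ on $\mathbf 1^\perp$. The function $\sigma$ is 1-Lipschitz, and

$$
s_{\min}(zI-P)=\min\{|z-1|,\sigma(z)\}\ge|z|-1. \tag{2}
$$

We put $\sigma_0=\sigma(1)$, which is the nonreversible spectral gap of [16].

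**Lemma 1.** We have $\Gamma\ge1/2$, and $\sigma(z)\ge1/(4\Gamma)$ for $|z|=1$. For $1-1/(8\Gamma)\le|z|\le1$,

$$
\sigma(z)\ge\frac1{8\Gamma},\qquad \frac{|z-1|}{\sigma(z)^2}\le12\Gamma .
$$

*Proof.* The first claim follows from $\sigma(-1)\le2$. Let $|z|=1$ and $s=\sigma(z)\le2$. There is a point $z'$ on the unit circle with $|z'-z|\le s\le|z'-1|$. Hence $\Gamma\ge s/(2s)^2$.

For $z$ in the annulus, put $\zeta=z/|z|$. Then $\sigma(z)\ge\sigma(\zeta)/2$ and $|z-1|\le|\zeta-1|+1/(8\Gamma)$, which give both inequalities. ∎

For $0<\delta\le1$ we write $\Lambda_\delta=\log(4n\Gamma/\delta)$, and we put $\Lambda=\Lambda_1>1$.

### B. Formulation

Node $i$ holds a cost $f_i:\mathbb R^m\to\mathbb R$, and the nodes minimize $F=\frac1n\sum_if_i$.

**Assumption 2.** Each $\nabla f_i$ is $\gamma$-Lipschitz, and $F$ is $\mu$-strongly convex with $\mu>0$.

Individual costs need not be convex. We write $\kappa=\gamma/\mu$ and $F^*=\min F$.

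## III. The Discrete-Time Model

### A. The Networked Dynamics

With $g_i(k)=\nabla f_i(x_i(k))$, gradient tracking is

$$
x(k+1)=Px(k)-\alpha y(k),\qquad y(k+1)=Py(k)+g(k+1)-g(k). \tag{3}
$$

Here $\alpha>0$ is the full coefficient of $y$, so it includes any sampling factor. The difference $\bar y-\bar g$ is conserved, and it must vanish for the method to be exact. Unless stated otherwise, we therefore use the standard initialization $y(0)=g(0)$ in place of the choice $y(0)=0$ in [1].

Let $\hat x=\sum_{k\ge0}x(k)z^{-k}$, regarded as a formal series. Eliminating $\hat y$ from (3) gives

$$
\hat x=z(zI-P)^{-1}x(0)-\alpha(zI-P)^{-2}\big[(z-1)\hat g+z(y(0)-g(0))\big]. \tag{4}
$$

For quadratic costs with Hessian $H=\operatorname{blockdiag}[H_i]$, the state $(x;y)$ evolves by the *frozen matrix*

$$
M(H)=\begin{pmatrix}P&-\alpha I\\ H(P-I)&P-\alpha H\end{pmatrix}.
$$

A number $z\ne1$ is an eigenvalue of $M(H)$ exactly when

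$$
Z_H(z)=\frac{(zI-P)^2}{z-1}+\alpha H \tag{5}
$$

is singular. We say that $H$ passes the *eigenvalue test* if the eigenvalue $1$ has algebraic multiplicity $m$ and all other eigenvalues lie in the open unit disk.

### B. Proof of Convergence

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\bar y(0)=\bar g(0)$, and let $\alpha\le1/(24\gamma\Gamma)$. Put $\Delta(k)=F(\bar x(k))-F^*$ and $E(k)=\gamma\|\Pi x(k)\|+\|\Pi y(k)\|$. Then, for all $k\ge0$,

$$
\Delta(k+1)+\frac{\alpha\gamma^2}2\|\Pi x(k)\|^2\le(1-\alpha\mu)^k\big(\Delta(0)+1000\,\alpha\Gamma^2E(0)^2\big).
$$

*Proof.* Let $r=\sqrt{1-\alpha\mu}$ and $\|u\|_T^2=\sum_{k=0}^Tr^{-2k}\|u(k)\|^2$. Since $1-r\le1/(24\Gamma)$, Lemma 1 shows that the resolvent of $P$ on $\mathbf 1^\perp$ is analytic for $|z|\ge r$. By Parseval's identity, a causal filter that is analytic there has $\|\cdot\|_T$-gain at most its largest norm on $|z|=r$.

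Put $g_i^\circ(k)=\nabla f_i(\bar x(k))$ and $e=g-g^\circ$, so that $\|e(k)\|\le\gamma\|\Pi x(k)\|$. The bracket in (4) equals $(z-1)\hat e+z\hat d$, where

$$
d(0)=y(0)-e(0),\qquad d(k)=g^\circ(k)-g^\circ(k-1)\quad(k\ge1).
$$

We have $\|\Pi d(0)\|\le E(0)$. Since $\bar x(k+1)=\bar x(k)-\alpha\bar y(k)$, we also have $\|d(k)\|\le\alpha\gamma|\bar y(k-1)|$ for $k\ge1$. Applying $\Pi$ to (4) and using Lemma 1,

$$
\|\Pi x\|_T\le8\Gamma\|\Pi x(0)\|+12\alpha\gamma\Gamma\|\Pi x\|_T+64\alpha\Gamma^2\big(E(0)+\alpha\gamma\|\bar y\|_T\big).
$$

As $\alpha\gamma\Gamma\le1/24$, this gives $\gamma\|\Pi x\|_T\le22\Gamma E(0)+\frac29\|\bar y\|_T$. Therefore

$$
\gamma^2\|\Pi x\|_T^2\le1000\,\Gamma^2E(0)^2+\tfrac14\|\bar y\|_T^2. \tag{6}
$$

Next, $\bar y=\bar g$ implies $|\bar y-\nabla F(\bar x)|\le\gamma\|\Pi x\|$. Smoothness gives

$$
\Delta(k+1)\le\Delta(k)-\tfrac\alpha2|\nabla F(\bar x(k))|^2-\tfrac\alpha2(1-\alpha\gamma)|\bar y(k)|^2+\tfrac{\alpha\gamma^2}2\|\Pi x(k)\|^2 .
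$$

Use $|\nabla F(\bar x(k))|^2\ge2\mu\Delta(k)$ and $\alpha\gamma\le1/12$, multiply by $r^{-2k}$, and sum over $k\le T$. We obtain

$$
r^{-2T}\Delta(T+1)+\tfrac\alpha4\|\bar y\|_T^2+\tfrac{\alpha\gamma^2}2\|\Pi x\|_T^2\le\Delta(0)+\alpha\gamma^2\|\Pi x\|_T^2 .
$$

Substituting (6) on the right proves the theorem. ∎

### C. Bounding $\alpha$

We now show that Theorem 1 is nearly sharp for every $P$. Assumption 1 is in force throughout.

A *divergent instance* consists of $C^\infty$ costs on $\mathbb R^3$, at most two of them non-quadratic, and a starting point common to all nodes. We require that $\limsup_k\|x(k)\|^{1/k}>1$ for this $x(0)$ and for every sufficiently close one.

**Lemma 2.** There is $C_0\ge1$ with the following property. Let $p_k,u_k\in\mathbb R^3$ satisfy $|p_k|\to\infty$, $d_k:=\inf_{l\ne k}|p_k-p_l|>0$ and $|u_k|\le\epsilon d_k$. Then some $C^\infty$ function $\psi$ has $\|\nabla^2\psi\|\le C_0\epsilon$ everywhere, and $\nabla\psi=u_k$ within distance $d_k/6$ of $p_k$.

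*Proof.* Fix a smooth function $\chi$ that equals $1$ on the ball of radius $1/6$ and is supported in the ball of radius $1/3$. Take

$$
\psi(x)=\sum_k\chi\big((x-p_k)/d_k\big)\langle u_k,x-p_k\rangle .
$$

The supports are disjoint. They are locally finite because $d_k\le|p_k|+|p_0|$ for $k\ge1$. The $k$th term has Hessian of norm at most $C_0|u_k|/d_k$. ∎

The next lemma turns a large linear gain into divergence. One node emits an oscillation, which reaches a second node greatly amplified. The second node converts it into a slow signal. Slow signals reach every node, so the first node can use this signal to keep emitting.

**Lemma 3.** There is $C_1$ with the following property. Let $a=\alpha h\in[1/\Gamma,1/2]$, let $0<\delta\le1$, and let $H=\operatorname{diag}(h_1,\dots,h_n)$ be real. Suppose that

$$
s_{\min}(Z_H(z_0))\le e^{-C_1\Lambda_\delta}\quad\text{for some }|z_0|\ge1+\frac1{4\Gamma}.
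$$

Then there is a divergent instance with $\|\nabla^2f_i-D_i\|\le\delta h$ everywhere, where $D_i=\operatorname{diag}(h_i,h_i,h)$.

*Proof.* Let $M=M(\operatorname{blockdiag}[D_i])$. Suppose first that $M$ has an eigenvalue of modulus greater than $1$. A corresponding left eigenvector has a nonzero $y$-part, because the upper right block of $M$ is $-\alpha I$. Take $f_i(x)=\frac12x^\top D_ix+b_i^\top x$ and $x(0)=0$, with $y(0)=b$ not orthogonal to that part. The state grows exponentially, also from nearby starting points. Since $\alpha y(k)=Px(k)-x(k+1)$, this is a divergent instance.

We may thus assume that $M$ has spectral radius at most $1$. Then $Z_H^{-1}$ and $Z_{hI}^{-1}$ are analytic for $|z|>1$ and vanish at infinity. Put

$$
\tau=\frac1{256n\Gamma^2},\qquad\rho=1+\tau,\qquad\epsilon=\frac{\delta h}{C_0},\qquad q=\frac{8n}{\epsilon\alpha\tau}\ge1 .
$$

*The fast channel.* Since $|z_0|\ge\rho$, the maximum principle gives a point $z$ with $|z|=\rho$ and nodes $i_1,i_2$ such that

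$$
G:=\big|[Z_H(z)^{-1}]_{i_2i_1}\big|\ge e^{C_1\Lambda_\delta}/n .
$$

We have $\epsilon\alpha\tau\ge\delta/(256C_0n\Gamma^3)$ and $e^{\Lambda_\delta}\ge\max\{4,n,\Gamma,1/\delta\}$. A sufficiently large $C_1$ therefore ensures

$$
G\ge\frac{8q}{\epsilon\alpha\tau}. \tag{7}
$$

*The slow channel.* The matrix $Z_{hI}(\rho)$ multiplies $\mathbf 1$ by $\tau+a\le1$. Since $\operatorname{Re}\langle(I-P)v,v\rangle\ge0$, we have $\sigma(\rho)\ge\sigma_0$. The least singular value of $Z_{hI}(\rho)$ on $\mathbf 1^\perp$ is therefore at least $\sigma_0^2/\tau-a\ge2n$. Hence

$$
[Z_{hI}(\rho)^{-1}]_{ij}\ge\frac1{n(\tau+a)}-\frac1{2n}\ge\frac1{2n}\qquad\text{for all }i,j. \tag{8}
$$

*The trajectory.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Run (3) with $g_i(k)=D_ix_i(k)-u_i(k)$, where

$$
u_i(k)=\big(z^k\,1_{i=i_1},\ q\rho^k\,1_{i=i_2}\big).
$$

Start all nodes at $(0,-R)$, with $R>0$ chosen below. By (4), the transfer functions from the two components of $u$ to those of $x$ are $\alpha Z_H^{-1}$ and $\alpha Z_{hI}^{-1}$. Their Laurent series converge absolutely on the circle of radius $\rho$. Thus $x_i(k)=(v_i(k),\xi_i(k))$ satisfies

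$$
|v_{i_2}(k)|=\alpha G\rho^k(1+o(1)),
$$

$$
\xi_i(k)=-R(1-a)^k+\alpha q\rho^k\big([Z_{hI}(\rho)^{-1}]_{ii_2}+o(1)\big),
$$

where the $o(1)$ terms do not depend on $R$. By (8), there is $k_0$, independent of $R$, such that for $k\ge k_0$:

- $\xi_i(k+1)-\xi_i(k)\ge\alpha q\tau\rho^k/(4n)$ for every $i$;
- $|v_{i_2}(k)-v_{i_2}(l)|\ge\alpha G\tau\rho^k/4$ for every $l\ne k$.

Choose $R$ so large that $\xi_i(k+1)-\xi_i(k)\ge2q\rho^{k_0}/\epsilon$ for all $i$ and all $k\le k_0$. Every sequence $\xi_i$ is now strictly increasing. We claim that

$$
|u_i(k)|\le\epsilon\inf_{l\ne k}|x_i(k)-x_i(l)|\qquad\text{for all }i,k. \tag{9}
$$

For $k\le k_0$ this follows from the choice of $R$. For $k>k_0$, the first estimate gives a separation of at least $\rho^k/\epsilon$ at node $i_1$. The second estimate and (7) give at least $2q\rho^k/\epsilon$ at node $i_2$. This proves (9), including the case $i_1=i_2$.

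*The costs.* At nodes $i_1$ and $i_2$, Lemma 2 gives $\psi_i$ with $\nabla\psi_i(x_i(k))=u_i(k)$ and $\|\nabla^2\psi_i\|\le\delta h$. Set $\psi_i=0$ at the other nodes, and let $f_i(x)=\frac12x^\top D_ix-\psi_i(x)$. By induction, (3) with these costs follows the constructed trajectory.

Each $\nabla\psi_i$ is constant within distance $\rho^k/(6\epsilon)$ of $x_i(k)$. A perturbation of the state is propagated by $M$ while it stays in these balls. Since $\|M^k\|$ grows at most polynomially, a small perturbation stays in them forever and is $o(\rho^k)$. Nearby trajectories therefore diverge too. ∎

Lemma 3 needs a very small singular value, whereas (1) supplies only a moderately small one. The following lemma bridges the two.

**Lemma 4.** Let $Q(t)$ be a square matrix function, analytic near the disk $|t|\le1$, with $s_{\min}(Q(t))\ge\operatorname{Re}t-|t|^2/8$ on that disk. Suppose that $s_{\min}(Q(0))\le\varepsilon$, where $0<\varepsilon\le1/3$. Then $s_{\min}(Q(t))\le e^{-1/(32\varepsilon)}$ for some $|t|\le1$.

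*Proof.* We may assume that $Q$ is invertible on the disk. Let

$$
\Omega=\{t:\ |t|<1,\ \operatorname{Re}t-|t|^2/8<4\varepsilon\},\qquad \Phi(t)=e^{(t+t^2/2)/(8\varepsilon)}Q(t)^{-1}.
$$

For $t\in\overline\Omega$ and $u=\operatorname{Re}t$,

$$
\operatorname{Re}(t+t^2/2)=u+u^2-|t|^2/2\le2\max\{u,0\}-|t|^2/2\le8\varepsilon-|t|^2/4 .
$$

On the part of $\partial\Omega$ inside the unit disk, $\|\Phi\|\le e/(4\varepsilon)<1/\varepsilon\le\|\Phi(0)\|$. The maximum principle therefore gives $t\in\partial\Omega$ with $|t|=1$ and $\|\Phi(t)\|\ge1/\varepsilon$. At this point $s_{\min}(Q(t))\le\varepsilon e^{1-1/(32\varepsilon)}\le e^{-1/(32\varepsilon)}$. ∎

Positive curvature does not destabilize oscillations of angle $\pi/3$ to leading order. We avoid that angle by passing to the second harmonic.

**Lemma 5.** If $|\zeta|=1$ and $\zeta\ne1$, then $s_{\min}(\zeta^2I-P)\le128\,s_{\min}(\zeta I-P)$.

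*Proof.* Let $v$ be a unit vector with $|Pv-\zeta v|=s:=s_{\min}(\zeta I-P)>0$. Then $|P^kv-\zeta^kv|\le ks$, and double stochasticity gives

$$
\sum_{i,j}[P^k]_{ij}|v_j-\zeta^kv_i|^2=2-2\operatorname{Re}\langle P^kv,\zeta^kv\rangle\le2ks .
$$

The map $u\mapsto u^2/|u|$, extended by $0$ at $0$, is 2-Lipschitz on $\mathbb C$. Applying it to each entry of $v$ gives a unit vector $v'$. By Jensen's inequality, $|P^kv'-\zeta^{2k}v'|^2\le8ks$.

Put $T=\lceil1/(32s)\rceil$ and $v''=T^{-1}\sum_{k=0}^{T-1}\zeta^{-2k}P^kv'$. Then $|v''|\ge1/2$, and telescoping gives $|(\zeta^2I-P)v''|\le2/T\le64s$. ∎

**Theorem 2.** There is $C_2$ with the following property. Let Assumption 1 hold, let $0<\delta\le1/2$, and let $h>0$ satisfy

$$
C_2\Lambda_\delta^2/\Gamma\le\alpha h\le\sigma_0/512 .
$$

Then there is a divergent instance with $(1-\delta)hI\preceq\nabla^2f_i\preceq(1+\delta)hI$ for every $i$.

*Proof.* Put $a=\alpha h$ and take $C_2\ge1$, so that $1/\Gamma\le a\le1/2$. Let $\zeta=e^{\mathrm i\varphi}$ attain the maximum in (1). By conjugation we may take $0<\varphi\le\pi$. Put $\theta=|\zeta-1|$. Since $\sigma_0\le\sigma(\zeta)+\theta$,

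$$
\sigma(\zeta)^2=\theta/\Gamma\le\theta a\le\theta(\sigma(\zeta)+\theta)/512 .
$$

This forces $\sigma(\zeta)\le\theta$, and so $a\le\theta/256$.

If $|\varphi-\pi/3|<\pi/9$, replace $\zeta$ by $\zeta^2$ and update $\varphi$ and $\theta$. This increases $\theta$. In either case we now have $|\varphi-\pi/3|\ge\pi/9$. With $d=\sqrt{a\theta}$, Lemma 5 gives

$$
16a\le d\le\theta/16,\qquad s_{\min}(\zeta I-P)\le128\sqrt{\theta/\Gamma}\le\frac{128\,d}{\sqrt{C_2}\,\Lambda_\delta}.
$$

For large $C_2$, (2) shows that Lemma 4 applies to $Q(t)=\frac{16}d\big(\zeta(1+td/16)I-P\big)$ with $\varepsilon=2048/(\sqrt{C_2}\Lambda_\delta)$. It gives $w$ with

$$
|w-\zeta|\le d/16,\qquad s_{\min}(wI-P)\le\tfrac d{16}e^{-1/(32\varepsilon)}.
$$

The roots of $(z-w)^2+a(z-1)=0$ are

$$
z=w-a/2\pm\sqrt{a(1-w)+a^2/4}.
$$

The radicand equals $a(1-\zeta)(1+\upsilon)$ with $|\upsilon|\le1/32$. Hence the roots lie within $d/8$ of the two points $\zeta\pm\sqrt{a(1-\zeta)}$. Moreover,

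$$
\Big|\operatorname{Re}\big(\zeta^{-1}\sqrt{a(1-\zeta)}\big)\Big|=d\,\Big|\sin\frac{3\varphi-\pi}4\Big|\ge d\sin\frac\pi{12}>\frac d4 .
$$

One root therefore satisfies $1+d/8\le|z|\le2$, and in particular $|z|\ge1+2/\Gamma$. For this root,

$$
Z_{hI}(z)=\frac{((2z-w)I-P)(wI-P)}{z-1},
$$

so $s_{\min}(Z_{hI}(z))\le4e^{-1/(32\varepsilon)}$. This is at most $e^{-C_1\Lambda_\delta}$ when $C_2$ is large. Lemma 3 completes the proof. ∎

Larger step-sizes are excluded by using nonconvex local costs.

**Lemma 6.** There is $C_3\ge4$ with the following property. If $C_3\Lambda^2\sigma_0\le\alpha h\le1/2$, there is a divergent instance with $\|\nabla^2f_i\|\le2h$ and $\nabla^2F\succeq\frac h{4\sqrt{C_3}\Lambda}I$.

*Proof.* Put $a=\alpha h$ and $\nu=1/(\sqrt{C_3}\Lambda)$. Then $a\ge1/\Gamma$ and $\sigma_0/a\le\nu^2$. The matrix $B=a^2((1+a)I-P)^{-2}$ is doubly stochastic, by the Neumann series. Let

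$$
\mathcal E(u)=\langle u,(I-B)u\rangle=\tfrac12\sum_{i,j}B_{ij}(u_i-u_j)^2 .
$$

Take a real unit vector $v\perp\mathbf 1$ with $|(I-P)v|=\sigma_0$. The identity

$$
I-a((1+a)I-P)^{-1}=((1+a)I-P)^{-1}(I-P)
$$

gives $\mathcal E(v)\le|(I-B)v|\le2\sigma_0/a\le2\nu^2$.

As in the proof of Cheeger's inequality, subtract a median from $v$ and take the positive and negative parts. Their squared norms sum to at least $1$, and their energies sum to at most $\mathcal E(v)$. Normalizing one of them gives a unit vector $u$ with support $S$, where $|S|\le n/2$ and $\mathcal E(u)\le2\nu^2$. Since $|Bu|\le1$, we have $|u-Bu|^2\le2\mathcal E(u)\le4\nu^2$.

Set $h_i=-(1-\nu)h$ on $S$ and $h_i=h$ elsewhere. The average of the $h_i$ is at least $\nu h/2$. For $|t|\le1$, put

$$
\omega=t/16,\qquad z=1+a(1+\omega),\qquad K(t)=\alpha(z-1)(zI-P)^{-2}H .
$$

By (2) and the inequality $|1+\omega|\le1+\operatorname{Re}\omega+(\operatorname{Im}\omega)^2$,

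$$
\|K(t)\|\le\frac{|1+\omega|}{(1+\operatorname{Re}\omega)^2}\le1-\operatorname{Re}\omega+2|\omega|^2 .
$$

Also $|(I+K(0))u|=|u-(1-\nu)Bu|\le3\nu$. Thus, for large $C_3$, Lemma 4 applies to $Q=16(I+K)$ with $\varepsilon=48\nu$.

We have $Z_H(z)=\frac{(zI-P)^2}{z-1}(I+K(t))$, and the first factor has norm at most $10\Gamma$. We therefore obtain $z$ with $|z|\ge1+15a/16$ and

$$
s_{\min}(Z_H(z))\le\Gamma\exp\big(-\sqrt{C_3}\,\Lambda/1536\big).
$$

Take $\delta=\nu/4$, so that $\Lambda_\delta=\Lambda+\log(4\sqrt{C_3}\Lambda)$. For large $C_3$, the last bound is at most $e^{-C_1\Lambda_\delta}$. Lemma 3 gives a divergent instance with $\nabla^2F\succeq(\nu/2-\delta)hI$, as required. ∎

We can now prove the main theorem.

**Theorem 3.** There is $C_4\ge4$ with the following property. For every $P$ satisfying Assumption 1 and every $\alpha\ge C_4\Lambda^4/(\gamma\Gamma)$, there is a divergent instance satisfying Assumption 2 with $\mu=\gamma/(C_4\Lambda^2)$.

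*Proof.* If $\alpha\gamma>2$, take $f_i(x)=\gamma|x|^2/2$ and a nonzero starting point. Now let $\alpha\gamma\le2$.

If $\alpha\gamma\ge4C_3\Lambda^2\sigma_0$, apply Lemma 6 with $h=\gamma/4$.

Otherwise put $h=\gamma/(2048C_3\Lambda^2)$. Then

$$
\frac{C_4\Lambda^2}{2048\,C_3\Gamma}\le\alpha h\le\frac{\sigma_0}{512}.
$$

Since $\Lambda_{1/2}\le2\Lambda$, Theorem 2 applies with $\delta=1/2$ when $C_4$ is large. In each case the costs are $\gamma$-smooth, and a large $C_4$ gives the stated strong convexity. ∎

Let $\alpha^*$ be the supremum of those $\bar\alpha$ such that every $\alpha\in(0,\bar\alpha)$ gives convergence for all $\gamma$-smooth costs with a strongly convex sum, in all dimensions and from all starting points. Define $\alpha^*_{\rm cvx}$ in the same way for strongly convex local costs.

**Corollary 1.** Under Assumption 1,

$$
\frac1{24\Gamma}\le\gamma\alpha^*\le\frac{C\Lambda^4}\Gamma,\qquad
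\frac1{24\Gamma}\le\min\{\gamma\alpha^*_{\rm cvx},\sigma_0\}\le\frac{C\Lambda^2}\Gamma .
$$

Suppose also that $\kappa\ge C_4\Lambda^2$, and choose the best constant step-size for the class in Assumption 2. Then the worst-case asymptotic number of iterations per digit of accuracy lies between $c\kappa\Gamma/\Lambda^4$ and $C\kappa\Gamma$.

*Proof.* The lower bounds on the thresholds follow from Theorem 1 and Lemma 1. The upper bounds follow from Theorem 3, and from Theorem 2 with $h=\gamma/2$ and $\delta=1/2$.

Theorem 1 gives the upper bound on iterations. Any step-size that works for the whole class satisfies $\alpha\gamma\le\min\{2,C_4\Lambda^4/\Gamma\}$. For $f_i(x)=\mu|x|^2/2$ and a common starting point, $x(k)=(1-\alpha\mu)^kx(0)$. This gives the lower bound. ∎

**Remark 1.** The cap $\sigma_0$ in the convex case cannot be dropped. For symmetric lazy weights and strongly convex local costs, network-independent step-sizes are available [7].

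## IV. Improvement over the Existing Bounds

### A. Comparison with Spectral Gaps

On the unit circle $\sigma(z)\ge1-\|P-J\|$, so $\Gamma\le2(1-\|P-J\|)^{-2}$. Theorem 1 therefore contains the usual quadratic dependence on the gap.

For normal $P$, $\sigma(z)$ is the distance from $z$ to the eigenvalues $w\ne1$. The triangle inequality and Lemma 1 then give

$$
\frac15\max_{w\ne1}\frac{|1-w|}{(1-|w|)^2}\le\Gamma\le2\max_{w\ne1}\frac{|1-w|}{(1-|w|)^2}.
$$

For symmetric $P$ with eigenvalues $1>w_2\ge\dots\ge w_n$, this is of order $(1-w_2)^{-1}+(1+w_n)^{-2}$. Section V shows that the eigenvalue formula fails without normality.

### B. Performance Subject to Link Removal

The certificate extends to topology changes that preserve Assumption 1 and are sufficiently far apart.

**Corollary 2.** Let Assumption 2 hold. Let the network switch among matrices that satisfy Assumption 1 and have $\Gamma\le\overline\Gamma$. If $\alpha\le1/(24\gamma\overline\Gamma)$ and switches are at least $C(\alpha\mu)^{-1}\log(1/(\alpha\gamma))$ steps apart, then (3) converges linearly.

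*Proof.* Switching preserves $\bar y=\bar g$. Put $V=\Delta+E^2/\gamma$. For a fixed matrix, Theorem 1 and the identity $\alpha\Pi y(k)=P\Pi x(k)-\Pi x(k+1)$ give

$$
V(k)\le C'(\alpha\gamma)^{-4}(1-\alpha\mu)^kV(0).
$$

For large $C$, the value of $V$ thus shrinks by a factor of at most $(1-\alpha\mu)^{T/2}$ over each interval of length $T$ between switches. The displayed bound controls the intermediate times. ∎

## V. Example: Divergence with Stable Eigenvalues

Let $N=4^\ell$. Arrange the following layers of nodes around a directed cycle:

- $N$ consecutive layers of one node each;
- for each $l=0,\dots,\ell$, another $2^l$ layers of $4^{\ell-l}$ nodes each.

The number of nodes satisfies $2N\le n\le3N$. Let $b_j$ be the size of layer $j$. Each node in layer $j$ receives from each node in layer $j-1$ with weight $1/(2b_jb_{j-1})$. Its in-weight and out-weight both equal $p_j=1/(2b_j)$, so the digraph is balanced. Take $\eta=1$.

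The single-node layers amplify oscillations. The larger layers damp these oscillations before they can return, but they let slow signals through.

**Theorem 4.** There is $c_*>0$ such that the following hold for all sufficiently large $N$.

1. We have $\Gamma=\Theta(n^{3/2})$, and every eigenvalue $w\ne1$ of $P$ satisfies $1-|w|>c_*/n$.
2. If $\alpha\gamma\le c_*/n$, the eigenvalue test is passed in every dimension $m$, for all symmetric $H_i$ with $\|H_i\|\le\gamma$ and $\sum_iH_i\succ0$.
3. If $Cn^{-3/2}\log^2n\le\alpha\gamma\le c_*/n$, there is a divergent instance with $\frac\gamma4I\preceq\nabla^2f_i\preceq\frac{3\gamma}4I$. At $\alpha\gamma=c_*/n$, there is one with $\|\nabla^2f_i-\frac\gamma2I\|\le\gamma e^{-cn^{1/4}}$.

*Proof.* *Step 1: $\sigma_0\ge1/(2n)$.* The vectors that are constant on each layer, and those with zero mean on each layer, form orthogonal invariant subspaces. On the second subspace, $I-P$ multiplies layer $j$ by $p_j\ge1/(2n)$. For a layer-constant $v\perp\mathbf 1$ with layer values $v_j$,

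$$
\max_j|v_j|\le\sum_j|v_j-v_{j-1}|=2\sum_{i=1}^n|((I-P)v)_i|\le2\sqrt n\,|(I-P)v| .
$$

Hence $|v|\le2n|(I-P)v|$.

*Step 2: a weighted resolvent bound.* Let $|z|\ge1$ and $\theta=|z-1|$. Since $2\operatorname{Re}(z-1)\ge-\theta^2$,

$$
|z-1+p|^2\ge p^2+\theta^2/2\qquad(0\le p\le1/2). \tag{10}
$$

Put $d_j=|z-1+p_j|$, $c_0=1/2000$ and $\beta=c_0\sqrt{\theta/n}$. For $1/(4n)\le\theta\le4$, we claim that all $d_j>\beta$ and

$$
\prod_j\frac{d_j-\beta}{p_j}\ge1. \tag{11}
$$

If $\theta\le4/N$, then $\beta\le4c_0/n$. We have $d_j\ge p_j$ and $\sum_j1/p_j=2n$. Applying (10) to the largest layer, the product is at least

$$
\sqrt{1+2N^2\theta^2}\,(1-2n\beta)\ge\sqrt{1+1/72}\,(1-8c_0)>1 .
$$

If $\theta\ge4/N$, then $\beta\le\theta/16$. Take the largest $l$ with $4^l\le N\theta/4$. At least $2^l\ge\sqrt{N\theta}/4$ layers have $p_j\le\theta/8$, and by (10) each such layer contributes a factor of at least $4$. Every other layer contributes at least $1-\beta/p_j\ge e^{-4\beta b_j}$. The product is therefore at least $\exp\big(\frac{\log4}4\sqrt{N\theta}-4c_0\sqrt{n\theta}\big)>1$. This proves (11).

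Choose $0<t_j\le(d_j-\beta)/p_j$ with $\prod_jt_j=1$, and positive layer weights with $\omega_{j-1}=t_j\omega_j$. Let $\|x\|_\omega$ be the maximum of $|x_i|/\omega_j$ over all layers $j$ and their nodes $i$. At a maximizing node, $|((zI-P)x)_i|\ge(d_j-p_jt_j)\omega_j\|x\|_\omega$. Thus

$$
\|(zI-P)x\|_\omega\ge\beta\|x\|_\omega . \tag{12}
$$

*Step 3: claim 2.* Take $c_*=c_0^2/2$. Suppose that $|z|\ge1$, $z\ne1$, and

$$
(zI-P)^2x=-\alpha(z-1)Hx,\qquad x\ne0 .
$$

If $1/(4n)\le\theta\le4$, then (12) gives $\beta^2\le\alpha\gamma\theta$, which contradicts $\alpha\gamma\le c_*/n$.

If $\theta>4$, use the unweighted maximum norm, in which $I-P$ has norm at most $1$. It gives $(\theta-1)^2\le\alpha\gamma\theta$, which is false.

If $\theta<1/(4n)$, Step 1 gives $\sigma(z)\ge1/(4n)$. Hence

$$
|\Pi x|\le16n^2\alpha\gamma\theta|x|\le4c_*|x| .
$$

Averaging the equation gives $((z-1)I+\alpha JHJ)Jx=-\alpha JH\Pi x$. Since $0\preceq\alpha JHJ\preceq I/2$, (10) yields

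$$
|Jx|\le\sqrt2\,\alpha\gamma|\Pi x|/\theta\le16\sqrt2\,c_*^2|x| .
$$

The last two bounds force $x=0$, a contradiction.

It remains to consider $z=1$. The subspace $\sum_iy_i=\sum_iH_ix_i$ is invariant and has codimension $m$, and $M(H)$ acts as the identity on the quotient. A fixed vector has $y=Py$ and $(I-P)x=-\alpha y$, so $y=0$ and all $x_i$ are equal. Within the subspace, $\sum_iH_i\succ0$ then gives $x=0$. The eigenvalue $1$ therefore has algebraic multiplicity $m$.

*Step 4: claim 1.* Let $|z|=1$ and $\theta\ge1/(4n)$. Inequality (11) also holds with $\beta'=c_0/(2n)\le\beta$. We can therefore choose

$$
1-\beta'/p_j\le t_j\le(d_j-\beta')/p_j
$$

with product $1$. Every partial product is at least $1-2n\beta'\ge1/2$, so the weights $\omega_j$ differ by a factor of at most $2$. The argument for (12) bounds the absolute row sums of $(zI-P)^{-1}$ by $2/\beta'$. The same bound holds for its column sums, because $P^\top$ is the same construction in reverse order. Hence $\sigma(z)\ge c_0/(4n)$.

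By Step 1 this bound holds on the entire unit circle. It gives $1-|w|\ge c_0/(4n)>c_*/n$ for every eigenvalue $w\ne1$.

The matrix $2P-I$ is doubly stochastic, so on the unit circle we also have $\sigma(z)\ge|z-\frac12|-\frac12\ge\theta^2/4$. The two lower bounds on $\sigma$ give $\Gamma=O(n^{3/2})$.

For the reverse bound, number the consecutive single-node layers $1,\dots,N$ and put $\varphi=N^{-1/2}$. Let $v_j=e^{-\mathrm ij\varphi}\min\{j-1,N-j\}$ on these nodes, and let $v=0$ elsewhere. With $w=(1+e^{\mathrm i\varphi})/2$, we have $|(wI-P)v|\le\sqrt N/2$ and $|v|\ge cN^{3/2}$. The point $\zeta=e^{\mathrm i\varphi/2}$ satisfies $|\zeta-w|\le1/(8N)$ and $|\zeta-1|\ge cN^{-1/2}$. By (2), $\sigma(\zeta)=O(1/N)$, and so $\Gamma\ge cn^{3/2}$.

*Step 5: claim 3.* Apply Theorem 2 with $h=\gamma/2$. Step 1 gives $\alpha h\le\sigma_0/512$. For the first statement, take $\delta=1/2$. For the second, take $\delta=e^{-cn^{1/4}}$ with $c$ so small that $C_2\Lambda_\delta^2/\Gamma\le c_*/(2n)$ for large $n$. ∎

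**Remark 2.** The step-sizes in claim 3 lie below the eigenvalue gap divided by $\gamma$, as [1] prescribes. The costs are strongly convex, and their frozen matrix passes the test at every point of the state space. The network never switches. The iterates nevertheless diverge from an open set of starting points.

## VI. Conclusions and Future Directions

For discrete-time gradient tracking with one fixed primitive doubly stochastic matrix, $\Gamma$ determines the safe step-size up to logarithms over smooth costs with a strongly convex sum. The frozen eigenvalues can miss this threshold by a polynomial factor.

The best power of the logarithm remains open, as does the threshold for convex local costs above $\sigma_0/\gamma$. We have not treated continuous time, two different mixing matrices, or rapid switching.
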